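\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cZ}{\mathcal Z}

\title{Privacy Accounting at the Mechanism Level:\\
Information Equivalence and Sharp Rates of Information Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact privacy curves of one pair of output distributions determine how that pair composes. A mechanism has many pairs, and its guarantee records only the worst value at each point of a curve. We determine what a guarantee must record instead, and how large it must be. Two mechanisms are interchangeable in every adaptive composition exactly when all their worst-case $f$-divergences agree. We then ask how well $\delta$ can be bounded from summaries of two adaptively composed mechanisms, down to a small floor $\delta_0$ and at a given $\eps\le\log(1/\delta_0)$. In the worst case over mechanisms, we obtain three sharp rates. First, dominating pairs lose a factor $\Theta(\log(1/\delta_0))$. Adding the exact R\'enyi curve, or all $f$-divergences whose generators obey a fixed bound on oscillation, does not improve this rate. Second, among all summaries with polylogarithmically many bits, the optimal factor is $\Theta(\sqrt{\log(1/\delta_0)})$, and a short list of pairs attains it. Third, a factor $1+\eta\le2$ takes $(1/\delta_0)^{\Theta(1/\sqrt\eta)}$ bits, whereas a single pair takes only $\Theta(\log(1/\delta_0)/\sqrt\eta)$ bits. For $n$ mechanisms, $\eps\le2$, and a fixed additive error, polynomially many bits in $n$ suffice. All lower bounds use pure differentially private mechanisms with finitely many outputs.
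\end{abstract}

\section{Introduction}
\label{sec:intro}

A guarantee of differential privacy (DP) \citep{dwork2006} is a summary of a mechanism. It is computed once, and an accountant later combines it with the summaries of other mechanisms. Common summaries are the $(\eps,\delta)$ profile, the trade-off function \citep{dong2022}, the R\'enyi DP (RDP) curve \citep{mironov2017}, and the zero-concentrated DP (zCDP) parameter \citep{bun2016}. Numerical accountants work with a privacy-loss distribution (PLD) \citep{koskela2020,gopi2021,doroshenko2022}. \citet{su2026} show that, for a fixed pair of output distributions, the directional profiles, the trade-off functions and the PLD determine one another. The RDP curve joins them if it is finite at some order above one. They leave mechanism-level guarantees and adaptive composition for future work.

The difficulty is that a mechanism has one pair for each query and each choice of neighboring datasets, and different pairs can be worst at different points of a curve. The usual remedy replaces all of them by one \emph{dominating pair} \citep{zhu2022}. This is always valid, but it need not be tight. One might hope to repair it by also reporting the RDP curve, or some better curve yet to be proposed. We therefore ask two questions.
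(1) Which information about a mechanism determines its privacy in every adaptive composition?
(2) How much accuracy is lost when this information is replaced by curves, or by the best possible summary of a given size?

\begin{table}[t]
\centering
\caption{Optimal worst-case factor by which $\delta$ is overstated in an adaptive composition of two mechanisms. Here $N=\log(1/\delta_0)$ is large, $0\le\eps\le N$, and $0<\eta\le1$. Accuracy is defined in~\eqref{eq:accuracy}.}
\label{tab:overview}
\begin{tabular}{lll}
\toprule
Summary & Factor & Result\\
\midrule
Dominating pair & $\Theta(N)$ & Theorem~\ref{thm:curves}\\
All $d$-tame divergences, including RDP ($d\ge2$ fixed) & $\Theta(N)$ & Theorem~\ref{thm:curves}\\
Best summary with $N^A$ bits ($A\ge4$ fixed) & $\Theta(\sqrt N)$ & Theorem~\ref{thm:short}\\
Best summary with $\exp\{\Theta(N/\sqrt\eta)\}$ bits & $1+\eta$ & Theorem~\ref{thm:lossless}\\
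\midrule
Single pairs only, $\Theta(N/\sqrt\eta)$ bits & $1+\eta$ & Theorem~\ref{thm:lossless}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our Contributions.}
Table~\ref{tab:overview} collects the main rates. They concern two composed mechanisms, in the worst case, as the smallest $\delta$ of interest, $\delta_0=e^{-N}$, tends to zero.
\begin{itemize}
\item \textbf{Information equivalence for mechanisms.}
The worst-case values of all $f$-divergences determine the behavior of a mechanism in every adaptive composition, and are determined by it (Theorem~\ref{thm:equivalence}).

\item \textbf{Information loss of curve-based notions.}
We construct two mechanisms with exactly the same profile, trade-off function and RDP curve, such that running one twice gives a $\delta$ that is $\Omega(N)$ times larger than running the other twice. They can be made to agree also on any given finite-parameter family of $f$-divergences defined by a formula in arithmetic, $\exp$, $\log$ and $\max$. Dominating pairs lose only $O(N)$, so no such family improves on their worst-case rate (Theorem~\ref{thm:curves}).

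\item \textbf{Optimal summaries.}
A list of $O(N^2)$ pairs reduces the factor to $O(\sqrt N)$, and no summary with polynomially many bits in $N$ has a better rate (Theorem~\ref{thm:short}). Every constant factor requires a number of bits that is a power of $1/\delta_0$. We find the order of this power as the factor tends to one. A mechanism then needs exponentially more bits than a pair (Theorem~\ref{thm:lossless}). Theorem~\ref{thm:long} treats longer compositions with additive error.
\end{itemize}

\paragraph{Related Work.}
\citet{zhu2022} characterize privacy profiles and show that a tight dominating pair always exists, even when no pair of datasets realizes it. \citet{dong2020} give a recursion for the adaptive composition of exponential mechanisms and show that adaptivity matters for them. \citet{lebeda2024} exhibit subsampled mechanisms whose compositions have no worst pair of datasets, and \citet{bok2026} compares R\'enyi and hockey-stick accountants for DP-SGD. \citet{riess2026} find the optimal conversion of an RDP curve into a trade-off function. These works analyze particular notions or mechanisms. \citet{regehr2026} and \citet{tran2026} study a different obstacle: exact accounting along the realized path can be invalid when privacy parameters are chosen adaptively. We know of no earlier bound on the accuracy attainable by an arbitrary summary of a mechanism.

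Several tools come from other fields. Theorem~\ref{thm:equivalence} is a separation argument in the tradition of \citet{blackwell1953}; \citet{cheng2023} compare an experiment with mixtures of other experiments in a similar way. Our main contribution is the rates. Square-root barriers, and counting arguments with nearly disjoint sets, are known for sketches of set functions \citep{goemans2009,badanidiyuru2012}. The upper bound in Theorem~\ref{thm:short}(c) has the shape of a bound of \citet{barvinok2014} for polytopes. Privacy curves do not lie in a space of dimension $O(N)$, and our proof instead uses the stable committees of \citet{jiang2020}. We also use the entropy bound of \citet{bronshtein1976} and the polynomial codes of \citet{kautz1964}.

\section{Information Equivalence between Mechanisms}
\label{sec:equivalence}

Let $\pi=(P,Q)$ be a pair of probability measures, let $L$ be its privacy loss under $P$, and put $R_\pi=e^{-L}$. Then $R_\pi\ge0$ and $\EE R_\pi\le1$, and every such law arises from a pair. The \emph{curve} of $\pi$ is
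\[
 H_\pi(\gamma):=\sup_A\{P(A)-\gamma Q(A)\}=\EE(1-\gamma R_\pi)_+,\qquad\gamma\ge0 .
\]
Its values at $\gamma=e^\eps\ge1$ form one directional profile, and its values at $\gamma\le1$ encode the other. A function on $[0,\infty)$ is a curve exactly when it is convex, nonincreasing, equal to $1$ at $0$, and at least $(1-\gamma)_+$ \citep{zhu2022}. Thus curves are $1$-Lipschitz, and suprema, mixtures and pointwise limits of curves are curves.

We identify a \emph{mechanism} with its nonempty set $\cS$ of pairs, taken over all queries and ordered neighboring datasets. It is \emph{symmetric} if it is closed under exchanging $P$ and $Q$. Every symmetric set comes from a mechanism on one private bit: the query names a pair, and the bit selects the distribution to sample. The dominating pair of $\cS$ is a pair with curve $H^*_\cS:=\sup_{\pi\in\cS}H_\pi$.

In the adaptive composition of $\cS_1,\dots,\cS_n$, an adversary chooses a pair from $\cS_i$ after seeing the first $i-1$ outputs \citep{dwork2010}. Let $\delta_{\cS_1,\dots,\cS_n}(\eps)$ be the supremum, over adversaries, of the curve of the transcript at $e^\eps$. For symmetric mechanisms this is the usual two-sided $\delta$. Backward induction, as in \citet{dong2020}, gives $\delta_{\cS_1,\dots,\cS_n}(\eps)=V_1(e^\eps)$, where
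\begin{equation}\label{eq:bellman}
 V_{n+1}(\gamma)=(1-\gamma)_+,\qquad
 V_i(\gamma)=\sup_{\pi\in\cS_i}\EE V_{i+1}(\gamma R_\pi)
 =\sup_{\pi\in\cS_i}\EE H_\pi(\gamma R').
\end{equation}
Each $V_{i+1}$ is a curve, and $R'$ is a variable representing it. The last equality holds because both expectations equal $\EE(1-\gamma R_\pi R')_+$ for independent $R_\pi$ and $R'$.

Let $\cF$ be the set of convex functions $f:(0,\infty)\to[0,\infty)$ with $f(1)=0$. Every $f$-divergence has a generator in $\cF$, and
\begin{equation}\label{eq:fdiv}
 D_f(\pi)=\int_{(0,\infty)}\{H_\pi(\gamma)-(1-\gamma)_+\}\,f''(d\gamma)
\end{equation}
\citep{liese2006}. Write $D_f(\cS):=\sup_{\pi\in\cS}D_f(\pi)$.

\begin{theorem}[Information equivalence at the mechanism level]
\label{thm:equivalence}
For any mechanisms $\cS$ and $\cT$, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item replacing $\cT$ by $\cS$, at any position of any adaptive composition, does not increase $\delta(\eps)$ for any $\eps\ge0$;
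\item $\delta_{\cS,\{\pi\}}(\eps)\le\delta_{\cT,\{\pi\}}(\eps)$ for every pair $\pi$ and every $\eps\ge0$;
\item $D_f(\cS)\le D_f(\cT)$ for every $f\in\cF$;
\item the curve of every pair in $\cS$ lies below a pointwise limit of finite mixtures of curves of pairs in $\cT$.
\end{enumerate}
\end{theorem}

\textbf{Remark.}
If $\cS$ contains its dominating pair, part (d) shows that it is interchangeable with that pair, and the fixed-pair theory applies. In general the information in $\cS$ is indexed by all convex functions. The next two sections measure how much of it can be discarded.

\section{Information Loss of Curve-based Notions}
\label{sec:curves}

Fix a floor $\delta_0=e^{-N}$ with $N\ge2$. An accountant that reports $\widehat\delta(\eps)$ for $n$ composed mechanisms has \emph{accuracy} $\Lambda$ if, for all mechanisms and all $0\le\eps\le N$,
\begin{equation}\label{eq:accuracy}
 \delta_{\cS_1,\dots,\cS_n}(\eps)\le\widehat\delta(\eps)
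 \le\Lambda\max\{\delta_{\cS_1,\dots,\cS_n}(\eps),\delta_0\}.
\end{equation}

To cover curves that have not yet been proposed, we limit only how often a generator oscillates. Put $f^\dagger(w):=wf(1/w)$, so that $D_f(Q,P)=D_{f^\dagger}(P,Q)$. Call $f\in\cF$ \emph{$d$-tame} if, for each $g\in\{f,f^\dagger\}$ and each real $\lambda$, the interval $[2,3]$ splits into at most $d$ intervals on which $e^{-\lambda w}g(w)$ is monotone.

A generator is $2$-tame whenever $f$ and $f^\dagger$ are log-concave on $[2,3]$. This includes the hockey-stick generators. It also includes the power generators $f_\alpha$, defined by $f_\alpha''(w)=w^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. Indeed, $f_\alpha^\dagger=f_{1-\alpha}$, and integration from $1$ preserves log-concavity on $(1,\infty)$. There, $f_\alpha''$ is log-concave for $\alpha\ge2$, and $f_\alpha'$ is positive and concave for $\alpha\le2$. Hence the $2$-tame divergences of a mechanism determine its profile, its best trade-off function, its dominating PLD, its whole RDP curve, and its zCDP parameter.

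More generally, consider a family of generators with finitely many real parameters, defined by a formula in arithmetic, $\exp$, $\log$ and $\max$. All its members are $d$-tame for one $d$. This follows from o-minimality of the real exponential field \citep{wilkie1996}, since definable families of functions have a uniformly bounded number of monotone pieces \citep{vandendries1998}.

\begin{theorem}[Sharp loss of curve-based accounting]
\label{thm:curves}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item For two mechanisms, composing the dominating pairs has accuracy $3N+3$.
\item Let $d\ge2$, and let $N$ be sufficiently large in terms of $d$. There are finite symmetric $(\log3,0)$-DP mechanisms $\cS$ and $\cS'$ with finitely many outputs such that $D_f(\cS)=D_f(\cS')$ for every $d$-tame $f$, and yet, with $\eps=\log6$ and $\xi=1/(11N)$,
\[
 \delta_{\cS,\cS}(\eps)\ge\frac{N}{5000d}\max\{\delta_{\cS',\cS'}(\eps-\xi),\delta_0\}.
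\]
The same inequality holds with $\delta_{\cS,\cT}$ and $\delta_{\cS',\cT}$ in place of $\delta_{\cS,\cS}$ and $\delta_{\cS',\cS'}$, for a mechanism $\cT$ that consists of one pair and its reverse.
\end{enumerate}
\end{theorem}

\textbf{Remark.}
An accountant that sees only $d$-tame divergences must treat $\cS$ and $\cS'$ alike. Its accuracy is therefore no better than $N/(5000d)$, even if it knows these infinitely many numbers exactly. The version with $\cT$ shows that adaptivity is not the cause, because the best adversary there makes no adaptive choice.

\section{Information Loss of Arbitrary Summaries}
\label{sec:summaries}

We now drop every restriction on the form of the summary. A \emph{$b$-bit accountant} consists of an encoder, which maps each mechanism to $b$ bits, and a decoder, which maps $n$ such strings and $\eps$ to $\widehat\delta(\eps)$. Both are arbitrary functions, and may depend on $n$, $N$ and the target accuracy. Let $b_n(\Lambda)$ be the least $b$ for which accuracy $\Lambda$ is possible. Let $b_n^{\rm pair}(\Lambda)$ be the same quantity when every mechanism is a single pair. Below, $c$, $C$, $N_0$ and $\eta_0$ are positive absolute constants.

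\subsection{Nearly Lossless Accounting}

\begin{theorem}[Mechanisms need exponentially more bits than pairs]
\label{thm:lossless}
For $N\ge N_0$, $0<\eta\le1$ and $n\ge2$,
\[
 \frac{cN}{\sqrt\eta}\le b_n^{\rm pair}(1+\eta)\le CN\sqrt{\frac n\eta},
 \qquad
 \frac{cN}{\sqrt\eta}\le\log b_n(1+\eta)\le CN\sqrt{\frac n\eta}.
\]
In particular, $b_n(1+\eta)=(1/\delta_0)^{\Theta(1/\sqrt\eta)}$ for every fixed $n\ge2$.
\end{theorem}

The upper bound sorts all pairs into finitely many classes and records which classes the mechanism meets. The lower bound shows that this table cannot be compressed, apart from the constant in the exponent.

\subsection{Short Summaries}

\begin{theorem}[The square-root law]
\label{thm:short}
Consider two composed mechanisms, and let $N\ge N_0$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item There is an accountant with accuracy $C\sqrt N$ whose summary is a list of at most $CN^2$ pairs, written with at most $CN^3$ bits.
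\item If $A\ge1$ and $N$ is sufficiently large in terms of $A$, an accountant with at most $N^A$ bits can have accuracy $\Lambda$ only if $\Lambda\ge c\sqrt N/A$.
\item For $2\le\Lambda\le c\sqrt N$,
\[
 \exp(cN/\Lambda^2)\le b_2(\Lambda)\le N^C\exp(CN\Lambda^{-2}\log\Lambda).
\]
\end{enumerate}
\end{theorem}

The list in part (a) is chosen by an election. Each level $\delta=2^{-j}$ above the floor is a voter, and it ranks the pairs by their $\eps$ at that level. There is a committee of about $\sqrt N$ pairs such that any other pair beats the whole committee at only $O(\sqrt N)$ levels. Those levels can be handled one at a time. The dominating pair, by contrast, merges the winners of all the levels, although no actual pair need win more than one.

\textbf{Remark.}
The lower bounds are not caused by finite precision. The lower bounds for mechanisms in Theorems~\ref{thm:lossless} and~\ref{thm:short} also hold if $b$ counts exact real parameters of the form $\sup_{\pi\in\cS}\varphi(\pi)$, for arbitrary fixed functionals $\varphi$ (Lemma~\ref{lem:counting}). They use only symmetric $(\log3,0)$-DP mechanisms and the single value $\eps=\log6$.

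\subsection{Long Compositions}

The upper bound in Theorem~\ref{thm:lossless} is exponential in $\sqrt n$. For additive error and bounded $\eps$, the dependence on $n$ is at most polynomial.

\begin{theorem}[Additive error for any number of mechanisms]
\label{thm:long}
Let $0<\eta\le\eta_0$ and $n\ge2$. Let $b$ be the least number of bits per mechanism that allows $|\widehat\delta(\eps)-\delta_{\cS_1,\dots,\cS_n}(\eps)|\le\eta$ for all mechanisms and all $0\le\eps\le2$. Then
\[
 2^{c/\sqrt\eta}\le b\le n^{C\sqrt{\log(1/\eta)/\eta}}.
\]
\end{theorem}

\section{Discussion and Limitations}
\label{sec:discussion}

For a fixed pair, choosing among the exact curves is a matter of convenience. For a mechanism, all of them together can miss a factor of order $\log(1/\delta_0)$ after one composition. A short list of pairs reduces the factor to its square root, and a constant factor requires a summary whose size is a power of $1/\delta_0$. The cost comes from summarizing a mechanism before knowing what will follow it. The recursion~\eqref{eq:bellman} passes only one curve backward at each step, but it needs access to each mechanism when that curve arrives.

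The rates are worst-case and asymptotic, and the constants are not optimized. They do not show a large loss at a particular value such as $\delta=10^{-5}$, and there is no loss for mechanisms that contain their dominating pair. They concern $\delta$ at a fixed or nearly fixed $\eps$. We do not claim that they persist when $\eps$ may change by a constant factor. The upper bounds concern the size of a summary, not the time needed to find it. The factor $\log\Lambda$ in Theorem~\ref{thm:short}(c) and the exact dependence on $n$ remain open.

\appendix

\section{Proofs for Section~\ref{sec:equivalence}}

\subsection{Proof of Theorem~\ref{thm:equivalence}}

\begin{proof}
Part (b) is a special case of (a). We first show that each of (b) and (c) implies
\begin{equation}\label{eq:test}
 \sup_{\pi\in\cS}\EE H_\pi(Y)\le\sup_{\pi\in\cT}\EE H_\pi(Y)
\end{equation}
for every finitely supported $Y>0$. For (b), apply~\eqref{eq:bellman} with $\gamma=\max\{1,\EE Y\}$ and a second pair with $R'=Y/\gamma$. For (c), apply~\eqref{eq:fdiv} with $f''$ equal to the law of $Y$.

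Now assume~\eqref{eq:test} for these $Y$, fix $\pi\in\cS$, and enumerate the positive rationals. By the minimax theorem in $\mathbb R^m$, there is a finite mixture $H_m$ of curves of $\cT$ with $H_m\ge H_\pi-1/m$ at the first $m$ rationals. The $H_m$ are bounded and $1$-Lipschitz, so a subsequence converges pointwise. Its limit is continuous and at least $H_\pi$. This proves (d).

Finally assume (d). Fatou's lemma in~\eqref{eq:fdiv} gives (c). Bounded convergence gives~\eqref{eq:test} for every $Y\ge0$. Hence replacing $\cT$ by $\cS$ at position $i$ does not increase $V_i$. The recursion~\eqref{eq:bellman} is monotone, so $V_1$ does not increase either. This proves (a).
\end{proof}

\section{Proofs for Section~\ref{sec:curves}}

\subsection{Proof of Theorem~\ref{thm:curves}(a)}

Put $k=\lceil N/\log2\rceil$, so that $2^{-k}\le\delta_0$. For a curve $H$ and $1\le j\le k$, write $\{\gamma:H(\gamma)>2^{-j}\}=[0,x_j(H))$, where $x_j(H)$ may be infinite. Considering the dyadic interval that contains $H(\gamma)$ gives
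\begin{equation}\label{eq:levels}
 \frac{H(\gamma)-\delta_0}{2}\le\sum_{j=1}^k2^{-j}\mathbf 1\{\gamma<x_j(H)\}\le2H(\gamma).
\end{equation}

\begin{proof}
Let $R'$ represent $H^*_{\cS_2}$ and put $Y=e^\eps R'$. By~\eqref{eq:bellman}, the true value is $\delta=\sup_{\pi\in\cS_1}\EE H_\pi(Y)$, and the accountant reports $\EE H^*_{\cS_1}(Y)\ge\delta$. Since $x_j(H^*_{\cS_1})=\sup_\pi x_j(H_\pi)$, Markov's inequality gives
\[
 2^{-j}\Pbb\{Y<x_j(H^*_{\cS_1})\}=\sup_{\pi\in\cS_1}2^{-j}\Pbb\{H_\pi(Y)>2^{-j}\}\le\delta .
\]
By~\eqref{eq:levels}, the report is at most $2k\delta+\delta_0\le(3N+3)\max\{\delta,\delta_0\}$.
\end{proof}

\subsection{The Test Mechanisms}
\label{app:test}

All our lower bounds use the following mechanisms. Write $[w]$ for a unit mass at $w$. Call a finitely supported measure $\nu$ on $[2,3]$ \emph{admissible} if its mass is at most $1/8$. Let $\Pi(\nu)=(P,Q)$ be the pair whose output is its likelihood ratio $W=dP/dQ$, with law under $Q$ equal to
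\[
 \nu+\Bigl(3\int(w-1)\,\nu(dw)\Bigr)[2/3]+(\text{remaining mass})\,[1].
\]
The first two terms have total mass at most $7/8$, and $\EE_QW=1$, so this is a pair of probability measures. For a finite family $\cN$ of admissible measures, let $\cS(\cN)$ consist of the pairs $\Pi(\nu)$, $\nu\in\cN$, and their reverses. It is symmetric and $(\log3,0)$-DP.

Compose two such mechanisms and let $5\le\gamma\le6$. An adversary obtains $\EE_Q(W_1W_2-\gamma)_+$. Every likelihood ratio is at most $3$. Every ratio outside $[2,3]$, including every ratio of a reversed pair, is at most $3/2$. Hence only transcripts with both ratios in $[2,3]$ contribute, and reversed pairs contribute nothing. In particular,
\begin{equation}\label{eq:value}
 \delta_{\cS(\cN),\cS(\{\nu'\})}(\log\gamma)=\max_{\nu\in\cN}v_\gamma(\nu,\nu'),
 \qquad
 v_\gamma(\nu,\nu'):=\iint(ww'-\gamma)_+\,\nu(dw)\,\nu'(dw').
\end{equation}
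The single pairs $\Pi(\nu)$ and $\Pi(\nu')$ likewise give the value $v_\gamma(\nu,\nu')$. Given points $t_l\in[2,3]$ and weights $p_l\ge0$ with $\sum_lp_l\le1/4$, the measure $\nu'=\sum_l(p_lt_l/6)[6/t_l]$ is admissible, and
\begin{equation}\label{eq:probe}
 v_\gamma(\nu,\nu')=\sum_lp_l\int(w-t_l\gamma/6)_+\,\nu(dw).
\end{equation}

\begin{lemma}[Reduction to a bilinear form]
\label{lem:grid}
Let $k\ge1$, $a>0$ and $w_j=2+j/(5k)$. For $z\in[0,\infty)^k$, put $\nu_z=a\sum_{j=1}^kz_j2^{-j}[w_j]$. For $y\subseteq\{1,\dots,k\}$, let $\nu'_y$ be the measure in~\eqref{eq:probe} with $t_l=w_{l-1}$ and $p_l=2^{l-k}/8$ for $l\in y$. Define
\[
 U:=\frac{a2^{-k}}{40k},\qquad\kappa(m):=(m+2)_+2^{-m},\qquad
 G(z,y):=\sum_{l\in y}\sum_{j=1}^kz_j\kappa(j-l).
\]
Then, for $6e^{-1/(11k)}\le\gamma\le6$,
\[
 U\sum_{l\in y}z_l\le v_\gamma(\nu_z,\nu'_y)\le U\,G(z,y).
\]
Moreover, $\sum_{m\in\mathbb Z}\kappa(m)=8$, and $\sum_{m>M}\kappa(m)=(M+4)2^{-M}$ for every integer $M\ge0$.
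\end{lemma}

\begin{proof}
Since $t_l\le11/5$, we have $w_{l-2}\le t_l\gamma/6\le w_{l-1}$. In~\eqref{eq:probe}, the terms with $j=l$ give the lower bound. The inequality $(w_j-t_l\gamma/6)_+\le(j-l+2)_+/(5k)$ gives the upper bound. The two sums follow from the geometric series and its derivative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curves}(b)}

The mechanism $\cS$ will contain one extra pair, whose mass is spread over all $k$ positions. For each tame divergence, a sparse pair has a larger value and hides it. The heavy atoms of the sparse pairs sit at multiples of large powers of two, and the second round avoids those positions.

\begin{proof}
Use Lemma~\ref{lem:grid} with $k=\lfloor N/2\rfloor$ and $a=1/(32d)$. Since $4^{-k}\ge2^{-N}$, we have $1\ge U\ge U^2\ge\delta_0$ for large $N$. Let $e_j$ denote the coordinate vectors and $\mathbf 1$ the all-ones vector.

\emph{Construction.}
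A \emph{ladder} is a vector $\sum_{i\in I}2^ie_{m_i}$, where $I$ is a set of nonnegative integers and $m_i\in\{1,\dots,k\}$ is a multiple of $2^i$. Let $\cZ$ be the finite set of vectors obtained by adding at most $d$ ladders to $4e_1$. Because $\sum_{i\ge0}2^{i-2^i}<2$, each $\nu_z$ with $z\in\cZ$ has mass at most $a(2+2d)\le1/8$.

Obtain $y$ from $\{1,\dots,k\}$ by deleting $m-3i,\dots,m+1$ for every $i\ge7$ and every positive multiple $m\le k$ of $2^i$. At most $k\sum_{i\ge7}(3i+2)2^{-i}=26k/64$ points are deleted, so $|y|\ge k/2$. A ladder contributes at most
\[
 8\sum_{i=0}^{6}2^i+\sum_{i\ge7}2^i(3i+4)2^{-3i}\le1017
\]
to $G(\cdot,y)$, and $4e_1$ contributes at most $32$. Therefore
\begin{equation}\label{eq:harmless}
 G(z,y)\le1100d\qquad(z\in\cZ).
\end{equation}
Put $\cN'=\{\nu_z:z\in\cZ\}\cup\{U\nu'_{\{l\}}:l\in y\}$, and define
\[
 \cS'=\cS(\cN'),\qquad\cS=\cS(\cN'\cup\{\nu_{\mathbf 1}\}),\qquad\cT=\cS(\{\nu'_y\}).
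\]

\emph{The tame divergences agree.}
Let $f$ be $d$-tame and put $\omega_j=2^{-j}f(w_j)\ge0$. Then
\begin{equation}\label{eq:linear}
 D_f(\Pi(\nu_z))=a\sum_jz_j\omega_j+3af(2/3)\sum_jz_j2^{-j}(w_j-1).
\end{equation}
Tameness with $\lambda=5k\log2$ splits $\{1,\dots,k\}$ into at most $d$ runs on which $\omega$ is monotone. Suppose $\omega$ is nonincreasing on the run $\{u,\dots,u'\}$. For each $i\ge0$ with $u+2^i-1\le u'$, let $m_i$ be the multiple of $2^i$ in $\{u,\dots,u+2^i-1\}$. Then $\omega_{m_i}\ge\omega_j$ for all $j$ in the run with $u+2^i-1\le j\le u+2^{i+1}-2$. These blocks cover the run, and block $i$ has at most $2^i$ points. Hence
\[
 \sum_{j=u}^{u'}\omega_j\le\sum_i2^i\omega_{m_i}.
\]
For a nondecreasing run, argue in the same way from its right end. Adding the resulting ladders to $4e_1$ gives $z\in\cZ$ with $\sum_jz_j\omega_j\ge\sum_j\omega_j$. The last sum in~\eqref{eq:linear} is at least $2$ for this $z$, and at most $2$ for $\mathbf 1$. Thus $D_f(\Pi(\nu_{\mathbf 1}))\le D_f(\cS')$. The same argument for $f^\dagger$ handles the reverse of $\Pi(\nu_{\mathbf 1})$. So $D_f(\cS)=D_f(\cS')$.

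\emph{Composition with $\cT$.}
Let $\gamma=6e^{-\xi}$. Note that $v_\gamma$ is at most $4$ times the product of the masses of its arguments. By~\eqref{eq:value}, Lemma~\ref{lem:grid} and~\eqref{eq:harmless},
\[
 \delta_{\cS,\cT}(\log6)\ge Uk/2,\qquad\delta_{\cS',\cT}(\log\gamma)\le1100dU .
\]

\emph{Self-composition.}
In $\cS$, choose $\Pi(\nu_{\mathbf 1})$ first. After an output $w_l$ with $l\in y$, choose $\Pi(U\nu'_{\{l\}})$. Each such $l$ contributes $U^2$, so $\delta_{\cS,\cS}(\log6)\ge U^2k/2$.

In $\cS'$, suppose first that the adversary begins with $\Pi(\nu_z)$. A second pair of the same kind contributes nothing, since $(11/5)^2<5$. After each output, the best choice of $l$ contributes at most the sum over all $l\in y$. The total is therefore at most $Uv_\gamma(\nu_z,\nu'_y)\le1100dU^2$. Suppose instead that the adversary begins with $\Pi(U\nu'_{\{l\}})$. Only one output matters, so the second choice is in effect fixed. The value is $Uv_\gamma(\nu_z,\nu'_{\{l\}})\le1100dU^2$ or $U^2v_\gamma(\nu'_{\{l\}},\nu'_{\{l'\}})\le U^2$. Hence $\delta_{\cS',\cS'}(\log\gamma)\le1100dU^2$.

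In both comparisons the upper bound exceeds $\delta_0$, and the ratio of the two bounds is $k/(2200d)\ge N/(5000d)$.
\end{proof}

\section{Proofs for Section~\ref{sec:summaries}}

\subsection{Quantization and Counting}

We use the following bound of \citet{bronshtein1976}. For $0<\tau\le1$, the convex $1$-Lipschitz functions from $[0,1]$ to $[0,1]$ can be partitioned into at most $\exp(C\tau^{-1/2})$ classes of uniform diameter at most $\tau$. We need a relative version on the half-line. Write $J_\pi(\gamma):=H_\pi(\gamma)-(1-\gamma)_+$.

\begin{lemma}[Relative quantization of pairs]
\label{lem:quantize}
For $0<\theta\le1$ and $0<\zeta\le1/2$, all pairs can be partitioned into at most $\exp\{C\theta^{-1/2}\log(1/\zeta)\}$ classes so that any $\pi,\tilde\pi$ in one class satisfy
\begin{equation}\label{eq:class}
 J_\pi(\gamma)\le(1+\theta)J_{\tilde\pi}(\gamma)+\theta\zeta(1+\gamma)\qquad(\gamma\ge0).
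\end{equation}
\end{lemma}

\begin{proof}
The functions $u\mapsto J_\pi(1+u)$ and $u\mapsto J_\pi((1-u)_+)$ are convex, nonincreasing and $1$-Lipschitz from $[0,\infty)$ to $[0,1]$. It suffices to partition such functions $h$ so that $h(u)\le(1+\theta)\tilde h(u)+\theta\zeta(1+u)$ within each class. Applying this to both functions, with $\zeta/2$ in place of $\zeta$, gives the lemma.

Put $g=h+\zeta$ and $\sigma=-g'/g$, where $g'$ is the right derivative. Starting from $[0,1/\zeta]$, bisect an interval $[x,x+\ell]$ whenever $\ell\sigma(x)>1/2$. We count the bisected intervals. Since $\sigma\le1/\zeta$, only $O(\log(1/\zeta))$ of them have $x=0$. Any other one has $x\ge\ell$. For $u\in[x-\ell,x]$, convexity gives $g(u)\le g(x)+\ell|g'(u)|$ and $|g'(u)|\ge|g'(x)|$, so
\[
 1/\sigma(u)\le1/\sigma(x)+\ell<3\ell .
\]
For a given $\ell$, the intervals $[x-\ell,x]$ have disjoint interiors. Summing over the dyadic lengths $\ell$, the number of these bisected intervals is at most
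\[
 \int_0^{1/\zeta}\sum_{\ell>1/(3\sigma(u))}\frac1\ell\,du
 \le6\int_0^{1/\zeta}\sigma(u)\,du\le6\log(2/\zeta).
\]
Thus the bisection tree has $O(\log(1/\zeta))$ leaves, and there are $\zeta^{-O(1)}$ possible trees.

On a leaf $[x,x+\ell]$ we have $g\ge g(x)/2$. Let $2^m$ be the least integer power of two that is at least $g(x)$. The exponent has $O(\log(1/\zeta))$ possible values on the first leaf, and it drops by $0$ or $1$ from each leaf to the next. So there are $\zeta^{-O(1)}$ sequences of exponents. The function $v\mapsto2^{-m}g(x+\ell v)$ is convex and $1$-Lipschitz from $[0,1]$ to $[1/4,1]$. Record the tree, the exponents, and the Bronshtein class of each such function at diameter $\theta/4$. Equal records imply $g\le(1+\theta)\tilde g$ on $[0,1/\zeta]$, that is, $h\le(1+\theta)\tilde h+\theta\zeta$.

It remains to treat the intervals $[2^j/\zeta,2^{j+1}/\zeta]$ for $j\ge0$. Convexity gives $|h'(u)|\le1/u$, so $h$ is $1$-Lipschitz after such an interval is rescaled to $[0,1]$. If $\theta2^j<1$, record its class at diameter $\theta2^j\le\theta\zeta u$. If $\theta2^j\ge1$, the required inequality is automatic. These records multiply the number of classes by at most $\exp\{C\sum_{j\ge0}(\theta2^j)^{-1/2}\}=\exp\{O(\theta^{-1/2})\}$.
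\end{proof}

Fix one representative pair in each class. Let $\widetilde\cS$ be the set of representatives of the classes that meet $\cS$. Let $\widetilde V_i$ be the functions in~\eqref{eq:bellman} for $\widetilde\cS_1,\dots,\widetilde\cS_n$.

\begin{lemma}[Error after composition]
\label{lem:propagate}
If $\zeta=\delta_0^2/2$ and $\gamma\le1/\delta_0$, then $\max\{V_1(\gamma),\delta_0\}$ and $\max\{\widetilde V_1(\gamma),\delta_0\}$ are within a factor $e^{2n\theta}$ of each other.
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:class} remains true with $H$ in place of $J$. Use both forms of~\eqref{eq:bellman}, together with $\EE R'\le1$ and $\EE R_{\tilde\pi}\le1$. Backward induction then gives, for all $\gamma\ge0$,
\[
 V_i(\gamma)\le(1+\theta)^{n+1-i}\{\widetilde V_i(\gamma)+(n+1-i)\theta\zeta(1+\gamma)\}.
\]
The same holds with $V$ and $\widetilde V$ exchanged. For $\gamma\le1/\delta_0$ we have $\zeta(1+\gamma)\le\delta_0$, and $(1+\theta)^n(1+n\theta)\le e^{2n\theta}$.
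\end{proof}

\begin{lemma}[Separated families]
\label{lem:counting}
Let $\cK$ be a finite set with $|\cK|\ge2$. Suppose that admissible measures $\nu_y,\nu'_y$, $y\in\cK$, satisfy
\[
 v_6(\nu_y,\nu'_y)>\Lambda\max\{v_6(\nu_x,\nu'_y),\delta_0\}\qquad\text{for all distinct }x,y\in\cK .
\]
Then $b_n(\Lambda)\ge|\cK|$ and $b_n^{\rm pair}(\Lambda)\ge\log_2|\cK|$ for every $n\ge2$. An accountant of accuracy $\Lambda$ whose summary consists of parameters $\sup_{\pi\in\cS}\varphi_i(\pi)$, for fixed functionals $\varphi_i$, needs at least $|\cK|$ of them.
\end{lemma}

\begin{proof}
Let all rounds after the second be trivial. For a nonempty $X\subseteq\cK$, put $\cS_X=\cS(\{\nu_x:x\in X\})$. Suppose $y\in X\setminus X'$, and take $\cS(\{\nu'_y\})$ as the second mechanism. By~\eqref{eq:value}, no single report at $\eps=\log6$ satisfies~\eqref{eq:accuracy} for both $\cS_X$ and $\cS_{X'}$. So the $2^{|\cK|}-1$ mechanisms $\cS_X$ have distinct summaries, which forces $b\ge|\cK|$. In the same way, the $|\cK|$ single pairs $\Pi(\nu_x)$ have distinct summaries.

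For the last claim, pick a maximizer of each $\varphi_i$ in the finite set $\cS_\cK$. With fewer than $|\cK|$ parameters, some $y$ supplies none of these maximizers. Then $\cS_\cK$ and $\cS_{\cK\setminus\{y\}}$ have the same summary, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lossless}}

\begin{proof}
\emph{Upper bounds.}
Take $\theta=\eta/(8n)$ and $\zeta=\delta_0^2/2$ in Lemma~\ref{lem:quantize}. There are at most $\exp(CN\sqrt{n/\eta})$ classes. Encode a pair by the name of its class, and a mechanism by one bit for each class. Report $e^{2n\theta}\max\{\widetilde V_1(e^\eps),\delta_0\}$. By Lemma~\ref{lem:propagate}, the accuracy is $e^{4n\theta}=e^{\eta/2}\le1+\eta$.

\emph{Lower bounds for $\eta\le1/21$.}
Put $s=\sqrt{21\eta}\le1$ and $k=\lfloor N/(2s)\rfloor$. By Hoeffding's inequality and a union bound over uniformly random sets, there is a family $\cK$ of at least $e^{ck}$ subsets of $\{1,\dots,k\}$ with
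\[
 |y|\ge2k/5,\qquad|x\cap y|\le3k/10\le3|y|/4\qquad(x\ne y).
\]
Divide $[2,3]$ into $k$ equal cells with midpoints $t_1<\dots<t_k$, and put $q_j=(s/8)e^{-sj}$. The measure $\nu_x$ places mass $q_j$ at $t_j$ if $j\notin x$. If $j\in x$, it splits this mass equally between the endpoints of cell $j$. It is admissible because $\sum_jq_j\le1/8$. Splitting cell $j$ changes the integral of $(w-t_l)_+$ only when $j=l$, so
\[
 \int(w-t_l)_+\,\nu_x(dw)=\frac{q_l}{k}\Bigl(\sum_{m=1}^{k-l}me^{-sm}+\frac14\mathbf 1\{l\in x\}\Bigr).
\]
Define $\nu'_y$ as in~\eqref{eq:probe}, with $p_l=q_{k+1-l}$ for $l\in y$. Then
\[
 v_6(\nu_x,\nu'_y)=\frac{s^2e^{-s(k+1)}}{64k}\Bigl(B_y+\frac{|x\cap y|}{4}\Bigr),
 \qquad B_y:=\sum_{l\in y}\sum_{m=1}^{k-l}me^{-sm}.
\]
Since $\sum_{m\ge1}me^{-sm}=1/(4\sinh^2(s/2))\le s^{-2}$, we have $B_y\le|y|/s^2$. For $x\ne y$ it follows that
\[
 \frac{v_6(\nu_y,\nu'_y)}{v_6(\nu_x,\nu'_y)}
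 \ge1+\frac{|y|/16}{|y|/s^2+|y|/4}\ge1+\frac{s^2}{20}>1+\eta .
\]
We must also check the floor. For large $N$ we have $\lceil1/s\rceil\le k/10$, so at least $3k/10$ elements $l\in y$ satisfy $k-l\ge\lceil1/s\rceil$. Each contributes at least $e^{-2}/(2s^2)$ to $B_y$. Hence $v_6(\nu_x,\nu'_y)\ge ce^{-N/2}\ge\delta_0$. Lemma~\ref{lem:counting} gives both lower bounds.

\emph{Lower bounds for $1/21<\eta\le1$.}
Apply Lemma~\ref{lem:counting} to the family of size $e^{cN}$ constructed for $\Lambda=2$ at the start of Appendix~\ref{app:short-lower}. That construction uses only Lemma~\ref{lem:grid}.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:short}}
\label{app:short-lower}

\begin{proof}
Use Lemma~\ref{lem:grid} with $a=1/8$ and $k\le N$, and identify sets with their indicator vectors. For large $N$ we have $U\ge2^{-N}/(320N)\ge\delta_0$. A family $\cK$ of at least two subsets of $\{1,\dots,k\}$ therefore satisfies the hypothesis of Lemma~\ref{lem:counting} whenever
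\begin{equation}\label{eq:code}
 |y|>\Lambda\max\{G(x,y),1\}\qquad\text{for all distinct }x,y\in\cK .
\end{equation}

\emph{Part (c).}
Let $k=\lfloor N\rfloor$ and $\beta=1/(100\Lambda)$. The assumption $\Lambda\le c\sqrt N$ ensures that $\beta^2k\ge9$. Draw $M=\lceil e^{\beta^2k/3}\rceil$ independent sets, each containing every point independently with probability $\beta$. By Chernoff's bound, a set has size outside $[\beta k/2,2\beta k]$ with probability at most $2e^{-\beta k/8}\le2e^{-\beta^2k}$.

Fix $y$ with $|y|\le2\beta k$. Then $G(x,y)/8=\sum_jx_ju_j$, where $0\le u_j\le1$ and $\sum_ju_j\le|y|$. Consequently
\[
 \EE e^{G(x,y)/8}\le e^{(e-1)\beta|y|}\le e^{4\beta^2k},
 \qquad
 \Pbb\{G(x,y)>40\beta^2k\}\le e^{-\beta^2k}.
\]
As $(2M+M^2)e^{-\beta^2k}<1$, some outcome has $|y|\ge\beta k/2$ for every draw and $G(x,y)\le40\beta^2k$ for every two different draws. The sets are distinct, because $G(y,y)\ge|y|>40\beta^2k$. Since $40\beta^2k\Lambda=2\beta k/5$, condition~\eqref{eq:code} holds. Thus $b_2(\Lambda)\ge M\ge\exp(cN/\Lambda^2)$.

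\emph{Part (b).}
Choose a prime $p$ with $\sqrt{N/8}\le p\le\sqrt{N/2}$, and put $k=2p^2$ and $r=\lceil3A\rceil$. For large $N$ we have $p\ge7$, $r<p$ and $p^r>N^A$. For each polynomial $F$ over $\mathbb F_p$ of degree at most $r$ with $F(0)=0$, put
\[
 y_F=\{2pu+F(u)+1:0\le u<p\},
\]
where $F(u)$ is taken in $\{0,\dots,p-1\}$. These are $p^r$ distinct sets of size $p$.

Let $F\ne F'$, and count the $(j,l)\in y_{F'}\times y_F$ with $j-l=m$. If $|m|\le p$, then $j$ and $l$ come from the same $u$, and $F'(u)-F(u)=m$ in $\mathbb F_p$. The polynomial $F'-F$ is nonconstant, so there are at most $r$ solutions. For any other $m$ there are at most $p$. Hence
\[
 G(y_{F'},y_F)\le8r+p(p+4)2^{-p}\le9r .
\]
If $\Lambda<p/(9r)$, then~\eqref{eq:code} holds and $b_2(\Lambda)\ge p^r>N^A$. Finally, $p/(9r)\ge c\sqrt N/A$.
\end{proof}

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:short}}

We use the following case of the main theorem of \citet{jiang2020}. Suppose finitely many voters each have a weak order on a finite set of candidates, and let $t\ge1$ be an integer. Then there is a committee of at most $t$ candidates such that, for every candidate $x$, at most a fraction $32/t$ of the voters strictly prefer $x$ to all members of the committee. We call it a \emph{stable $t$-committee}. The next lemma provides one list that works for every weighting of the voters.

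\begin{lemma}[One list for all weights]
\label{lem:list}
Let $X\subseteq[0,\infty]^k$ be finite and nonempty, let $t\ge1$ be an integer, and put $s=\lceil k/t^2\rceil$. There is $X_0\subseteq X$ with $|X_0|\le t+64\binom{k+2s}{2s}$ and the following property. For every $x\in X$ and all weights $\mu_1,\dots,\mu_k\ge0$, some $x'\in X_0$ satisfies
\[
 \sum_{j:\,x'_j\ge x_j}\mu_j\ge\frac{1}{2^{14}t}\sum_{j=1}^k\mu_j .
\]
\end{lemma}

\begin{proof}
Voter $j$ ranks the elements of $X$ by their $j$th coordinate. Let $E$ be a stable $t$-committee for these $k$ voters. For each nonzero $u\in\mathbb Z_{\ge0}^k$ with $\sum_ju_j\le2s$, let $E_u$ be a stable $64$-committee for the electorate with $u_j$ copies of voter $j$. Let $X_0$ be the union of $E$ and all the $E_u$. It has the stated size.

Fix $x$ and $\mu$. We may assume that the total weight is $1$. Let $T$ be the set of voters who strictly prefer $x$ to all of $E$, so that $|T|\le32k/t\le32ts$. If $\mu(T)\le1/2$, then some member of $E$ is at least as good as $x$ for voters of total weight at least $1/(2t)$, and we are done.

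Otherwise split $T$ into at most $32t$ groups of size at most $s$. Some group $T'$ has $\mu(T')\ge1/(64t)$. Put $u_j=\lfloor2s\mu_j/\mu(T')\rfloor$ for $j\in T'$, and $u_j=0$ elsewhere. Then $s\le\sum_ju_j\le2s$. At least half of this electorate weakly prefers some member of $E_u$ to $x$. Hence some $x'\in E_u$ has $\sum_{j:x'_j\ge x_j}u_j\ge s/128$. Since $\mu_j\ge u_j\mu(T')/(2s)$, the corresponding weight is at least $\mu(T')/256\ge1/(2^{14}t)$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
By~\eqref{eq:bellman}, the second mechanism may be replaced by its dominating pair without changing $\delta$. Quantize this pair and the first mechanism, using Lemma~\ref{lem:quantize} with $\theta=1$ and $\zeta=\delta_0^2/2$. Each representative is named by $O(N)$ bits. By Lemma~\ref{lem:propagate}, quantization changes $\max\{\delta,\delta_0\}$ by a factor of at most $e^4$. The quantized value is $\max_{\pi\in\widetilde\cS_1}\EE H_\pi(Y)$, where $Y=e^\eps R'$ and $R'$ belongs to the quantized second pair.

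Take $k=\lceil N/\log2\rceil$, and attach to each $\pi\in\widetilde\cS_1$ the vector $(x_j(H_\pi))_{j\le k}$ from~\eqref{eq:levels}. Lemma~\ref{lem:list} selects a subset $\cS^0\subseteq\widetilde\cS_1$, with one pair for each selected vector. This subset does not depend on $Y$. Given $\pi\in\widetilde\cS_1$ and $Y$, use the weights $\mu_j=2^{-j}\Pbb\{Y<x_j(H_\pi)\}$. The lemma and~\eqref{eq:levels} give $\pi'\in\cS^0$ with
\[
 2\,\EE H_{\pi'}(Y)\ge\sum_j2^{-j}\Pbb\{Y<x_j(H_{\pi'})\}
 \ge\frac{1}{2^{14}t}\sum_j\mu_j
 \ge\frac{\EE H_\pi(Y)-\delta_0}{2^{15}t}.
\]
Put $\Delta=\max\{\max_{\pi'\in\cS^0}\EE H_{\pi'}(Y),\delta_0\}$. We have shown that
\[
 e^{-4}\Delta\le\max\{\delta_{\cS_1,\cS_2}(\eps),\delta_0\}\le e^4\,2^{17}t\,\Delta .
\]
Let the summary of each mechanism list its selected representatives and the representative of its dominating pair. Reporting the right-hand side above gives accuracy $C_1t$, where $C_1=2^{17}e^8$.

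For part (a), take $t=\lceil\sqrt k\rceil$. Then $s=1$, and the list has $O(N^2)$ entries. For part (c) with $\Lambda\ge C_1$, take $t=\lfloor\Lambda/C_1\rfloor$. Then
\[
 \log\binom{k+2s}{2s}\le2s\log\{e(1+t^2/2)\}
 \le C\Bigl(\frac{N\log\Lambda}{\Lambda^2}+\log N\Bigr).
\]
For $2\le\Lambda<C_1$, use the upper bound of Theorem~\ref{thm:lossless} with $\eta=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:long}}

For $0<\theta<1$, the \emph{$\theta$-erased} version of a pair returns a blank symbol with probability $\theta$ under both hypotheses, and otherwise samples the pair. Its curve is $(1-\gamma)_++(1-\theta)J_\pi(\gamma)$. Let $V_i^\theta$ be the functions in~\eqref{eq:bellman} when every pair is erased in this way. The loss from erasure does not grow with $n$.

\begin{lemma}[Erasure]
\label{lem:erase}
For $1\le\gamma\le e^2$, we have $V_1^\theta(\gamma)\ge V_1(\gamma)-\theta\{4+\log(1/\theta)\}$.
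\end{lemma}

\begin{proof}
Fix an adversary for the original mechanisms. Let $(P_i,Q_i)$ be the pair it chooses in round $i$. Write $L_i$ for the privacy loss in that round, $R_i=e^{-L_i}$, and $S_i=L_1+\dots+L_i$. Put $B=2+\log(1/\theta)$. Stop at the first round $\tau$ with $S_\tau>B$, or at $\tau=n$ if there is none. When $S_\tau>B$, the payoff $(1-\gamma e^{-S_\tau})_+$ is at least $1-\theta$. Stopping therefore lowers the adversary's value by at most $\theta$. Let $P$ and $Q$ be the two laws of the stopped transcript.

Run the stopped adversary against the erased mechanisms, and fill each blank with a fresh sample from $Q_i$. Under the second hypothesis, the filled transcript has law $Q$. Under the first, it has a law $P^\theta$ whose conditional laws are
\[
 (1-\theta)P_i+\theta Q_i\ge(1-\theta+\theta R_i)P_i .
\]
Use $1-\theta+\theta R_i\ge R_i^\theta$ before round $\tau$, and $1-\theta+\theta R_\tau\ge1-\theta$ in that round. Since $S_{\tau-1}\le B$, this gives
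\[
 P^\theta\ge(1-\theta)e^{-\theta B}P\ge\{1-\theta(1+B)\}P .
\]
So $P^\theta(A)-\gamma Q(A)\ge P(A)-\gamma Q(A)-\theta(1+B)$ for every event $A$. The filled transcript is produced by a randomized adversary for the erased mechanisms, whose value is at most $V_1^\theta(\gamma)$. The total loss is $\theta(2+B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Use Lemma~\ref{lem:quantize} with $\zeta=1/n$. By~\eqref{eq:class}, any two pairs in one class satisfy $J_{\tilde\pi}(\gamma)\ge(1-\theta)J_\pi(\gamma)-\theta\zeta(1+\gamma)$. Backward induction, as in Lemma~\ref{lem:propagate}, gives
\[
 \widetilde V_1(\gamma)\ge V_1^\theta(\gamma)-n\theta\zeta(1+\gamma).
\]
The same holds with the original and quantized mechanisms exchanged. For $1\le\gamma\le e^2$, Lemma~\ref{lem:erase} then yields
\[
 |\widetilde V_1(\gamma)-V_1(\gamma)|\le\theta\{13+\log(1/\theta)\}.
\]
This is at most $\eta$ for $\theta=c\eta/\log(1/\eta)$. One bit for each class gives $b\le\exp(C\theta^{-1/2}\log n)$, which is the upper bound.

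For the lower bound, add $\eta$ to the report of an accountant with additive error $\eta$. The result satisfies~\eqref{eq:accuracy} at $\eps=\log6\le2$, with $N=N_0$ and $\Lambda=1+2\eta e^{N_0}$. The lower bound in Theorem~\ref{thm:lossless} uses only this value of $\eps$. For $\eta\le e^{-N_0}/2$ it gives $b\ge2^{c/\sqrt\eta}$.
\end{proof}

\end{document}
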